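\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\C{{\mathcal{C}}}
\def\D{{\mathcal{D}}}
\def\M{{\mathcal{M}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{A Short Convergence Proof for Learning-Based Coloring With Strongly Connected Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit decentralized graph coloring when a clash of colors may be noticed at only one end of an edge. Checco and Leith proved that Communication-Free Learning finds a proper coloring, with an explicit bound on the time taken, provided that one exists, that every edge is sensed by at least one endpoint, and that the sensing graph is strongly connected. We give a short, self-contained proof of this theorem, with the same hypotheses and the same bound. We keep their idea of passing colors around a cycle, but replace their six lemmas and two alternating phases by one lemma and one repeated step. Still assuming that every edge is sensed, the same step gives a necessary and sufficient condition for almost sure convergence on sensing graphs that need not be strongly connected.
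\end{abstract}

\section{Introduction}

Assigning channels or time slots to interfering wireless links is a graph coloring problem, and the links often have to solve it without exchanging messages. In Communication-Free Learning (CFL)~\cite{CliffordLeith,DBL}, a vertex keeps its color while it senses no clash and draws a random color when it senses one. Hidden terminals make this sensing one-sided: a link can disturb another without noticing. The vertex that ought to change color may then be the one that sees no reason to.

Checco and Leith~\cite[Theorem~1]{CL} showed that CFL nevertheless solves every satisfiable instance in which each edge is sensed in at least one direction and the sensing graph is strongly connected. Theirs is the only proof we know. It fixes a target coloring and tracks two sets, the vertices that agree with the target and the vertices that sense a clash. A greedy phase runs until the second set lies inside the first. The stalled configuration is then analyzed to locate a hidden vertex, a second phase reaches that vertex by rotating colors around a cycle, and the greedy phase resumes.

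Our aim is to show that the greedy phase, the analysis of where it stalls and the relation between the two sets are all unnecessary. Take any clash. Its ends have equal colors, so one of them disagrees with the target. Now chase the clash around a directed cycle, each vertex copying the next, until the original coloring returns. One end of the clash moves first in this round trip and the other moves last. Altering the first move and stopping there, or altering the last move, therefore recolors either end with no other net effect. On $N$ vertices, at most $N$ such corrections give a proper coloring. Probability enters only once, at the end.

\section{Related Work}

CFL goes back to Clifford and Leith~\cite{CliffordLeith}. Duffy, Bordenave and Leith~\cite{DBL} proved convergence for satisfiable constraint problems in which each variable senses all of its constraints. Measuring progress against a fixed solution, as is done there and in~\cite{CL}, is a standard device in randomized local search (e.g.~\cite{Pap}). Bernard et al.~\cite{BDPT} color arbitrary unidirectional networks, but their vertices read the colors of their predecessors and their palette exceeds the maximum degree.

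The closest work is~\cite{CL}, whose statements we cite by their numbers in the arXiv version. Rotating colors to reach a hidden vertex is the idea of Lemmas~5 and~6 there, and the substantial half of our Lemma~\ref{lem:ends} is a deterministic form of their Lemma~6, which we prove afresh from a single copying rule. Their Lemmas~3, 4 and~7, which set up and join the two phases, are not needed here.

Rotation around a cycle is also known in other subjects. It reverses an arc in the flow semigroup of a digraph: the identity in~\cite[Lemma~4]{HNP}, attributed there to Nehaniv and Rhodes, is the algebraic counterpart of our round trip (see also~\cite[Section~2.3]{EGM}, which credits Yang and Yang). It is likewise used to undo a move in pebble motion on digraphs~\cite{WG,Nebel}. Our contribution is the shorter route from this idea to the convergence theorem, together with Theorem~\ref{thm:exact}. None of the cited results is used in our proofs.

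\section{Preliminaries}

We follow the model and most of the notation of~\cite{CL}.

\subsection{Coloring Problems}

Let $G=(V,\M)$ be an undirected graph without loops on $V=\{1,\dots,N\}$, where $\M$ lists each edge in both directions, and let $\D=\{1,\dots,D\}$ be the palette. An \emph{assignment} is a vector $\vec{x}\in\D^N$. It is a \emph{proper coloring}, or satisfying assignment, if $x_i\ne x_j$ for all $(i,j)\in\M$. The problem is \emph{satisfiable} if a proper coloring exists.

\subsection{Sensing Restrictions}

Each vertex $i$ has an \emph{information set} $\C_i\subseteq\{(j,i):(j,i)\in\M\}$, consisting of the edges that it can sense. The \emph{sensing graph} is the directed graph $G'=(V,\C)$ with $\C=\bigcup_i\C_i$. We write $j\to i$ for an arc $(j,i)\in\C$, and call $j$ its tail and $i$ its head.

\begin{definition}[Conflict]
A \emph{conflict} of an assignment $\vec{x}$ is an arc $j\to i$ with $x_j=x_i$. A vertex is \emph{unsatisfied} if it is the head of a conflict, and \emph{satisfied} otherwise.
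\end{definition}

\section{Solving Coloring Problems With One-Sided Sensing}

\subsection{Algorithm}\label{sec:alg}

CFL has parameters $a,b\in(0,1]$. Each vertex $i$ holds a probability vector $(p_{i,c})_{c\in\D}$, initially uniform. At each time $t=0,1,2,\dots$ the vertices independently draw colors from their vectors, which gives an assignment $\vec{x}(t)$. A satisfied vertex $i$ then puts all its mass on $x_i(t)$, while an unsatisfied one sets
\[
p_{i,c}\leftarrow(1-b)\,p_{i,c}+\frac{1}{D-1+a/b}\times
\begin{cases}
a&\text{if }c=x_i(t),\\
b&\text{otherwise.}
\end{cases}
\]
The number of iterations taken to find a proper coloring is
\[
\tau=\inf\{t\ge0:\vec{x}(t)\text{ is proper}\}.
\]
Put
\[
\gamma=\frac{\min(a,b)}{D-1+a/b}.
\]
Since $D\min(a,b)\le a+(D-1)b$, we have $D\gamma\le b\le1$. Apart from the uniform start, we use only the following property, which is immediate from the update rule.
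\begin{description}
\item[(P)] Given the past, the vertices draw their next colors independently. A satisfied vertex keeps its color, and an unsatisfied vertex draws each color, its present one included, with probability at least $\gamma$.
\end{description}
In particular, the algorithm never leaves a proper coloring.

\subsection{Convergence Analysis}

\begin{theorem}[Checco and Leith~\cite{CL}]\label{thm:main}
Let the coloring problem be satisfiable, and assume that
\begin{description}
\item[(A)] for every edge $(i,j)\in\M$, at least one of $(i,j)$ and $(j,i)$ is in $\C$;
\item[(B)] $G'$ is strongly connected.
\end{description}
Then for every $\epsilon\in(0,1)$, with probability greater than $1-\epsilon$,
\begin{equation}\label{eq:bound}
\tau<N^3\exp\bigl(N^4\log(\gamma^{-1})\bigr)\log(\epsilon^{-1}).
\end{equation}
\end{theorem}

The proof is in the Appendix. Letting $\epsilon\to0$ gives:

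\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, $\tau$ is almost surely finite.
\end{corollary}

\subsection{Relaxing Strong Connectivity}

This subsection is not needed for Theorem~\ref{thm:main}. It uses the argument of the Appendix to determine how far (B) can be weakened.

\begin{definition}[Closed Set]
A set $S\subseteq V$, possibly empty, is \emph{closed} if no arc of $G'$ goes from $V\setminus S$ into $S$.
\end{definition}

Once a closed set is properly colored it never changes again, even if its colors leave no solution for the other vertices. Under (A), this is the only obstruction to convergence.

\begin{theorem}\label{thm:exact}
Assume (A). Then $\tau$ is almost surely finite if and only if
\begin{description}
\item[(B$'$)] for every closed set $S$, every proper coloring of the induced subgraph $G[S]$ from the palette $\D$ extends to a proper coloring of $G$.
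\end{description}
In that case \eqref{eq:bound} holds with probability greater than $1-\epsilon$, for every $\epsilon\in(0,1)$.
\end{theorem}

\begin{proof}
Suppose that some proper coloring of a closed set $S$ does not extend. With probability $D^{-|S|}$ the initial assignment agrees with it on $S$. No vertex of $S$ is then ever unsatisfied, so $\tau=\infty$.

Now assume (B$'$). Taking $S=\emptyset$ shows that the problem is satisfiable. Number the strongly connected components $V_1,\dots,V_r$ of $G'$ so that arcs between components go from lower to higher index. Each set $S_k=V_1\cup\dots\cup V_k$, with $S_0=\emptyset$, is closed. Suppose that the current assignment $\vec{x}$ is proper on $S_{k-1}$, and let $\vec{z}$ be a proper coloring of $G$ that agrees with it there. If $\vec{x}$ is not proper on $S_k$, then by (A) it has a conflict $j\to i$ inside $S_k$, and necessarily $i\in V_k$.

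If $j\in S_{k-1}$, then $x_i=x_j=z_j\ne z_i$, and one move (Definition~\ref{def:move}) gives $i$ the color $z_i$. If $j\in V_k$, the conflict lies on a directed cycle, and Lemma~\ref{lem:ends} corrects an endpoint that disagrees with $\vec{z}$. Either way, one more vertex of $V_k$ agrees with $\vec{z}$ and there is no other net change. So at most $|V_k|$ corrections make the assignment proper on $S_k$. Over $k=1,\dots,r$ there are at most $N$ corrections, each of at most $N(N-1)$ moves. This is statement~\eqref{eq:reach} in the proof of Theorem~\ref{thm:main}, and the rest of that proof does not use~(B).
\end{proof}

We recover the component condition of~\cite[Theorem~2]{CL}, now with a time bound. Let $\deg(V_k)$ be the number of vertices outside $V_k$ with an arc into $V_k$, and let $\chi$ denote chromatic number.

\begin{corollary}
If (A) holds and $\chi(G[V_k])\le D-\deg(V_k)$ for every strongly connected component $V_k$ of $G'$, then the conclusion of Theorem~\ref{thm:main} holds.
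\end{corollary}

\begin{proof}
We check (B$'$). A closed set is a union of components. Given a proper coloring of it, color the remaining components in the order above. When $V_k$ is reached, no arc goes from $V_k$ to a colored vertex, so by (A) each colored neighbor of $V_k$ has an arc into $V_k$. These neighbors exclude at most $\deg(V_k)$ colors, which leaves enough to color $G[V_k]$ properly.
\end{proof}

\section{Conclusions}

Either end of a conflict on a directed cycle can be recolored with no other net change. When every edge is sensed, this one fact gives the theorem of Checco and Leith for satisfiable problems with strongly connected sensing, and the exact condition (B$'$) in general. We have not improved the order $N^4$ of the exponent in~\eqref{eq:bound}, and we do not claim that it is tight.

\section*{Appendix: Proofs}

\begin{definition}[Move]\label{def:move}
In a \emph{move}, one unsatisfied vertex takes a color of our choice, possibly its present one, and every other vertex keeps its color.
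\end{definition}

\begin{lemma}\label{lem:ends}
Suppose that a conflict of $\vec{x}$ lies on a directed cycle of $G'$. Then either of its endpoints can be given any color $d\in\D$ by at most $N(N-1)$ moves, after which all other vertices have the same colors as in $\vec{x}$.
\end{lemma}

\begin{proof}
Write the cycle as $v_1\to\dots\to v_n\to v_1$, with $2\le n\le N$ distinct vertices and with $v_n\to v_1$ the conflict. The head $v_1$ is unsatisfied and needs just one move.

For the tail $v_n$, let $v_1,\dots,v_n,v_1,\dots$ in turn copy the current color of the next vertex on the cycle. These are moves, because $v_1$ starts out unsatisfied and each copy leaves the next vertex unsatisfied. One lap changes the colors of $v_1,\dots,v_n$ by
\[
(c_1,c_2,\dots,c_{n-1};\,c_1)\longmapsto(c_2,\dots,c_{n-1},c_1;\,c_2),
\]
with subscripts read modulo $n-1$: the first $n-1$ entries shift cyclically, and the last again equals the first. Hence $n-1$ laps restore $\vec{x}$. The last of these $n(n-1)$ moves is made by $v_n$. In that move, let it take $d$ instead.
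\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a proper coloring $\vec{z}$. An assignment $\vec{x}$ that is not proper has a conflict by (A), and this conflict lies on a directed cycle by (B). Its endpoints have equal colors in $\vec{x}$ and different colors in $\vec{z}$, so $x_i\ne z_i$ for some endpoint $i$. Lemma~\ref{lem:ends} changes $x_i$ to $z_i$ and nothing else. This can be repeated at most $N$ times, so with $T=N^2(N-1)$,
\begin{equation}\label{eq:reach}
\text{every assignment can be made proper by at most $T$ moves.}
\end{equation}

By (P), whatever the past, the next iteration performs a prescribed move with probability at least $\gamma^N$, and a proper coloring is never left. So, given any history up to time $t$, the assignment $\vec{x}(t+T)$ is proper with probability at least $\gamma^{NT}\ge q:=\gamma^{N^4}$. Also $\vec{x}(0)$ is proper with probability at least $D^{-N}\ge\gamma^N\ge q$. Therefore $\Pr(\tau>kT)\le(1-q)^{k+1}$ for every integer $k\ge0$.

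The right-hand side of \eqref{eq:bound} is $s=N^3q^{-1}\log(\epsilon^{-1})$. Take $k=\lceil s/N^3\rceil-1$. Then $kT\le kN^3<s$, and so
\[
\Pr(\tau\ge s)\le(1-q)^{k+1}<e^{-q(k+1)}\le e^{-qs/N^3}=\epsilon.\qedhere
\]
\end{proof}

\begin{remark}
If the initial draw is itself counted as an iteration, the count is $\tau+1$, which can be less than $s$ only when $s>1$. For all such $s$ the same proof applies, since $kT+1\le\max(1,kN^3)<s$.
\end{remark}

\begin{thebibliography}{9}
\small

\bibitem{CL}
A.~Checco and D.~J. Leith, ``Learning-Based Constraint Satisfaction With Sensing Restrictions,'' \emph{IEEE Journal of Selected Topics in Signal Processing}, vol.~7, no.~5, pp.~811--820, 2013. arXiv:1210.7156.

\bibitem{CliffordLeith}
P.~Clifford and D.~J. Leith, ``Channel Dependent Interference and Decentralized Colouring,'' in \emph{Network Control and Optimization}, 2007, pp.~95--104.

\bibitem{DBL}
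K.~R. Duffy, C.~Bordenave, and D.~J. Leith, ``Decentralized Constraint Satisfaction,'' arXiv:1103.3240, 2011.

\bibitem{Pap}
C.~H. Papadimitriou, ``On Selecting a Satisfying Truth Assignment,'' in \emph{Proc. 32nd IEEE Symposium on Foundations of Computer Science}, 1991, pp.~163--169.

\bibitem{BDPT}
S.~Bernard, S.~Devismes, M.~Gradinariu Potop-Butucaru, and S.~Tixeuil, ``Bounds for Self-Stabilization in Unidirectional Networks,'' arXiv:0805.0851, 2008.

\bibitem{HNP}
G.~Horv\'ath, C.~L. Nehaniv, and K.~Podoski, ``The Maximal Subgroups and the Complexity of the Flow Semigroup of Finite (Di)graphs,'' arXiv:1705.09577, 2017.

\bibitem{EGM}
J.~East, M.~Gadouleau, and J.~D. Mitchell, ``Structural Aspects of Semigroups Based on Digraphs,'' arXiv:1704.00937, 2017.

\bibitem{WG}
Z.~Wu and S.~Grumbach, ``Feasibility of Motion Planning on Acyclic and Strongly Connected Directed Graphs,'' arXiv:0904.1920, 2009.

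\bibitem{Nebel}
B.~Nebel, ``The Small Solution Hypothesis for MAPF on Strongly Connected Directed Graphs Is True,'' arXiv:2210.04590, 2022.

\end{thebibliography}

\end{document}
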